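# Lossy Single-Server Private Linear Transformation: The Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-server Private Linear Transformation with joint privacy (JPLT), a user computes $L$ linear combinations of $D$ out of $K$ stored messages and reveals nothing about which $D$ messages are involved. Heidarzadeh, Esmati, and Sprintson showed that exact recovery over a large finite field costs a download of $K-D+L$ messages. This paper asks how much can be saved when a normalized mean squared error $\delta$ is tolerated and privacy remains perfect. We consider independent real Gaussian messages and a uniformly random coefficient matrix with orthonormal rows.

We prove converse bounds for all $L\le D<K$, and show that they are asymptotically tight when $D/K\to\beta\in(0,1)$, $L\to\infty$, and $L/K\to0$. In this regime, downloading $\alpha K$ linear combinations suffices asymptotically if and only if
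$$\arcsin\sqrt\alpha+\arcsin\sqrt\beta+\arcsin\sqrt\delta\ \ge\ \pi/2 .$$
In the same regime, we determine the distortion-rate function over all protocols, linear or not, when the download is counted in bits and the messages are long. For all other parameters, we determine this download to within $2.4$ bits per entry of the dataset.

**Index Terms.** Private Linear Transformation, Information-Theoretic Privacy, Single Server, Rate-Distortion Theory, Random Projections.

## I. Introduction

This work studies a lossy version of the *Private Linear Transformation (PLT)* problem of Heidarzadeh, Esmati, and Sprintson [1]. A server holds $K$ messages, and a user needs $L$ linear combinations of $D$ of them. Under *joint privacy*, the query must carry no information about the set of these $D$ messages. The capacity of this problem, called JPLT, is $L/(K-D+L)$ [1]. The converse holds over every finite field and for non-linear protocols, so the download can be reduced only by relaxing a requirement.

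The main application in [1] suggests which requirement to relax. There, the messages are the attributes of a dataset, and the user reduces the dimension of $D$ selected attributes by a random projection [8]. Such data are real-valued and can be delivered only to finite precision. The projection itself also preserves distances only approximately. We therefore keep privacy perfect and allow a mean squared error in the result.

There are two simple approaches. One is to download a compressed copy of the entire dataset, as in single-server Private Information Retrieval (PIR). The other is to run an exact JPLT protocol and to quantize its answer, or occasionally skip it. We show that both can be far from optimal. The converse of [1] does not limit the possible gain, because it bounds the rank of a matrix, and a small perturbation can reduce the rank greatly.

PLT generalizes private linear computation with joint privacy [5]. It has also been studied under individual privacy [2] and with several servers [3], [4]. These works require exact recovery. Lossy single-server retrieval was studied in [6], [7], where download, distortion, and leakage are traded off for the retrieval of one file. That setting corresponds to $L=D=1$. To our knowledge, no converse for lossy JPLT with $L<D$ was known.

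### A. Main Contributions

We consider two models. In the *linear model*, the server returns real linear combinations of the messages, and we count them. In the *digital model*, the server returns an arbitrary discrete function of the data, and we count bits.

For each model, we prove a converse for all $L\le D<K$, and we give a perfectly private protocol that meets it when $D/K\to\beta\in(0,1)$, $L\to\infty$, and $L/K\to0$. For fixed $L$, and for $L$ proportional to $K$, we do not determine the exact tradeoff. For all parameters, however, we determine the digital download up to an additive constant per entry of the dataset. This shows that $L/(K-D+L)$ is the high-resolution limit of the lossy problem.

The main tool is a robust form of the rank bound of [1]. Let $\Sigma$ be the second-moment matrix of the demand's coefficients, given the query. We show that joint privacy forces the *effective rank* $(\mathbb E\operatorname{tr}\Sigma^{1/2})^2/\mathbb E\operatorname{tr}\Sigma$ to be at least $L+\frac{L}{L+2}(K-D)$.

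Several ingredients come from earlier work. Deleting one index at a time while tracking the trace of an inverse is a technique from subset selection [13], related to the barrier method [12]. The quantity $(\operatorname{tr}\Sigma^{1/2})^2$ is used for lower bounds in differential privacy in [14]. The analysis of our protocol uses Wachter's law [9].

The closest matrix result is due to Ravichandran [11, Theorem 1.7]. It implies that, for $\alpha+\beta\le1$, every projection of rank $\alpha K$ in $\mathbb R^K$ has *some* principal submatrix of order $\beta K$ with norm at most $(\sqrt{\alpha(1-\beta)}+\sqrt{\beta(1-\alpha)})^2$. The same expression appears in our results, but we need a bound *on average* over all supports. For the norm, such a bound is false, as a projection onto $\alpha K$ coordinates shows. Our converse uses in addition that the demand's coefficients are spread over its support.

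### B. Notation

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or Frobenius norm. The symbol $\operatorname{avg}$ denotes a uniform average, and $e_i$ is the $i$th standard basis vector. For a square matrix $B$, the matrix $B_{(i)}$ is obtained by deleting row $i$ and column $i$. For a positive semidefinite (PSD) matrix $M$, let
$$\tau(M)\triangleq\operatorname{tr}M^{1/2},\qquad \nu(M)\triangleq\sum_i\sqrt{M_{ii}} .$$
Both functions are concave.

## II. Problem Setup

### A. Models and Assumptions

Let $1\le L\le D<K$ and $N\ge1$. The server stores a matrix $X\in\mathbb R^{K\times N}$ whose rows are the messages. The user's *demand* is $Z\triangleq VX_W=UX$. Here the *support* $W$ is a $D$-subset of $[K]$, the matrix $X_W$ consists of the rows indexed by $W$, and $V$ is the $L\times D$ *coefficient matrix*. The $L\times K$ matrix $U$ equals $V$ on the columns in $W$ and is zero elsewhere. We assume the following.

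1. The entries of $X$ are independent standard Gaussian variables.
2. $W$ is uniform over the $D$-subsets of $[K]$.
3. $V$ is uniform over the $L\times D$ matrices with orthonormal rows.
4. $X$, $W$, $V$, and the user's private randomness $\Omega$ are independent.

The user sends a query $Q$, which is a function of $(W,V,\Omega)$. The server returns an answer $A$, which is a function of $(Q,X)$. All functions are Borel measurable. As in [1], the upload is not counted.

- *Linear model:* $A=GX$, where the real matrix $G$ is determined by $Q$. The *cost* is the expected number of rows of $G$, divided by $K$.
- *Digital model:* $A$ takes values in a countable set. The *cost* is $H(A)/(KN)$, with entropy measured in bits.

### B. Privacy and Recoverability Conditions

The *joint privacy condition* requires $Q$ to be independent of $W$.

The user computes an estimate $\hat Z$, which may be any function of $(A,W,V,\Omega)$. The *distortion* of the protocol is
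$$\frac{1}{LN}\,\mathbb E\|Z-\hat Z\|^2 .$$
Exact recovery has distortion $0$, and the estimate $\hat Z=0$ has distortion $1$.

### C. Problem Statement

A *lossy JPLT protocol* is a choice of query, answer, and estimate that satisfies the joint privacy condition. Let $\delta_{\rm lin}(\alpha)$ be the infimum of the distortion over all $N$ and all such protocols of cost at most $\alpha$ in the linear model. Define $\delta_{\rm dig}(R)$ in the same way for cost at most $R$ in the digital model. Our goal is to characterize these two functions.

We refer to the limit
$$K\to\infty,\qquad D/K\to\beta\in(0,1),\qquad L\to\infty,\qquad L/K\to0$$
as the *dimension-reduction regime*.

## III. Main Results

For $\alpha,\gamma\in[0,1]$ and $R>0$, define
$$F(\alpha,\gamma)\triangleq\begin{cases}\big(\sqrt{\alpha\gamma}+\sqrt{(1-\alpha)(1-\gamma)}\big)^2,&\alpha\le\gamma,\\ 1,&\alpha>\gamma,\end{cases}$$
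$$\Phi(R,\gamma)\triangleq\sup_{0<\alpha\le1}\big(1-2^{-2R/\alpha}\big)F(\alpha,\gamma).$$
The function $F$ is uniformly continuous, so $\Phi$ is continuous in $\gamma$. From now on, we set
$$\gamma\triangleq\frac1K\Big(L+\frac{L}{L+2}(K-D)\Big)\in(0,1).$$
In the dimension-reduction regime, $\gamma\to1-\beta$.

**Theorem 1.** *For all $L\le D<K$ and $\alpha\in(0,1)$,*
$$\delta_{\rm lin}(\alpha)\ge1-F(\alpha,\gamma).$$
*In the dimension-reduction regime, $\delta_{\rm lin}(\alpha)\to1-F(\alpha,1-\beta)$ for every fixed $\alpha\in(0,1)$.*

For $\alpha\le\gamma$ we have $F(\alpha,\gamma)=\cos^2(\arcsin\sqrt\gamma-\arcsin\sqrt\alpha)$, which gives the condition stated in the abstract. The converse follows from the effective-rank bound in Section IV. For achievability, we design the *Rotated Subspace protocol*. It draws a random subspace and rotates it, inside the demand's support, until it is as close as possible to the demand. The rotated subspace is still uniformly distributed.

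**Theorem 2.** *For all $L\le D<K$ and $R>0$,*
$$\delta_{\rm dig}(R)\ge1-\Phi(R,\gamma).$$
*In the dimension-reduction regime, $\delta_{\rm dig}(R)\to1-\Phi(R,1-\beta)$ for every fixed $R>0$.*

The converse allows arbitrary non-linear answers. The matching protocol quantizes $\alpha K$ linear combinations at a common rate and optimizes over $\alpha$.

**Theorem 3.** *For all $L\le D<K$ and $R>0$, with $c\triangleq(K-D+L)/K$,*
$$2^{-2(R+2.4)/c}\le\delta_{\rm dig}(R)\le2^{-2R/c}.$$

The three theorems are proved in Sections V, VI, and VII, respectively.

**Remark 1.** By Theorem 3, distortion $\delta\in(0,1)$ requires $\frac{K-D+L}{2}\log_2\frac1\delta-O(K)$ bits per column of $X$, and $\frac{K-D+L}{2}\log_2\frac1\delta$ bits suffice as $N\to\infty$. Without privacy, the cost is $\frac L2\log_2\frac1\delta$ bits per column. For all fixed $K,D,L$, the ratio of the non-private cost to the private cost thus tends to $L/(K-D+L)$ as $\delta\to0$. This is the capacity found in [1].

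**Remark 2.** In the dimension-reduction regime, a small distortion $\delta$ saves about $2K\sqrt{\beta(1-\beta)\delta}$ linear combinations. Skipping an exact protocol with probability $\delta$ saves only about $K(1-\beta)\delta$.

In the digital model, quantizing the answer of the exact protocol corresponds to $\alpha=1-\beta$. This choice is strictly suboptimal for every $R>0$, because $F(\cdot,1-\beta)$ has derivative zero at $1-\beta$, whereas $1-2^{-2R/\alpha}$ has a negative derivative.

The table compares the limiting costs for $\beta=1/2$. The two simple approaches use skipping in the linear model and quantization in the digital model. The last entry follows by taking $\alpha=0.1$.

| Model and distortion | Entire dataset | Exact protocol | Optimal |
|---|---|---|---|
| Linear, $\delta=0.01$ | $0.99$ | $0.495$ | $\approx0.40$ |
| Linear, $\delta=0.1$ | $0.9$ | $0.45$ | $0.2$ |
| Digital, $\delta=0.25$ | $1$ | $0.5$ | $\le0.2$ |

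## IV. Lossy JPLT Protocols and Positive Semidefinite Matrices

Fix a lossy JPLT protocol, in either model, with distortion at most $\delta$. Let $\bar X\triangleq\mathbb E[X\mid A,Q]$, and define the $K\times K$ random matrices
$$\Sigma\triangleq\mathbb E[U^\top U\mid Q],\qquad C\triangleq\frac1N\,\mathbb E\big[(X-\bar X)(X-\bar X)^\top\mid Q\big].$$
Note that $\mathbb E\operatorname{tr}\Sigma=L$. Let $\xi$ be a uniformly chosen eigenvalue of $C$.

**Lemma 1.** *We have $0\preceq C\preceq I$ and $\mathbb E\operatorname{tr}(C\Sigma)\le L\delta$.*

*Proof:* The matrix $C$ is PSD by definition. Since $X$ is independent of $Q$, we also have $C=I-\frac1N\mathbb E[\bar X\bar X^\top\mid Q]\preceq I$.

Given $Q$, the pair $(X,A)$ is independent of $(W,V,\Omega)$. Hence $\mathbb E[Z\mid A,W,V,\Omega]=U\bar X$, and no estimate has a smaller mean squared error. By the same conditional independence,
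$$LN\delta\ge\mathbb E\|U(X-\bar X)\|^2=N\,\mathbb E\operatorname{tr}(C\Sigma).\qquad\blacksquare$$

We now express privacy in terms of $\Sigma$. For each $D$-subset $w$ of $[K]$, let $M_w\triangleq\mathbb E[U^\top U\mid Q,W=w]$. This PSD matrix is a function of $Q$ and vanishes outside $w\times w$. For $S\subseteq[K]$ with $|S|\ge D$, let $M_S\triangleq\operatorname{avg}_{w\subseteq S}M_w$. Then $M_S$ vanishes outside $S\times S$, and
$$M_{[K]}=\Sigma,\qquad M_S=\operatorname{avg}_{i\in S}M_{S\setminus\{i\}}\quad\text{for }|S|>D.\tag{1}$$
The first identity holds because $W$ is uniform given $Q$. The second holds because each $w\subseteq S$ avoids the same number of indices of $S$.

For a PSD matrix $M$ and a positive definite matrix $B$, the Cauchy–Schwarz inequality for $B^{1/2}M^{1/2}$ and $B^{-1/2}$ gives
$$\tau(M)^2\le\operatorname{tr}(BM)\operatorname{tr}(B^{-1}).\tag{2}$$

**Proposition 1 (Deletion Inequality).** *Let $k\ge2$. Let $\Gamma_1,\dots,\Gamma_k$ be $k\times k$ PSD matrices such that row $i$ and column $i$ of $\Gamma_i$ are zero, and let $\Gamma=\operatorname{avg}_i\Gamma_i$. Then*
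$$\tau(\Gamma)^2\ge\big(\operatorname{avg}_i\tau(\Gamma_i)\big)^2+\frac{\nu(\Gamma)^2}{k}.$$

*Proof:* Fix $\varepsilon>0$, and let $T=(\Gamma+\varepsilon I)^{1/2}$, $B=T^{-1}$, and $t=\operatorname{tr}T$. By the Schur complement formula, the inverse of $B_{(i)}$, padded with a zero row and column, equals $T-Te_ie_i^\top T/T_{ii}$. Since $(T^2)_{ii}\ge\Gamma_{ii}$,
$$0<\operatorname{tr}\big((B_{(i)})^{-1}\big)\le t-\Gamma_{ii}/T_{ii}.$$
Apply (2) to $(\Gamma_i)_{(i)}$ and $B_{(i)}$. Row $i$ and column $i$ of $\Gamma_i$ are zero, so
$$\tau(\Gamma_i)\le\sqrt{\operatorname{tr}(B\Gamma_i)}\,\sqrt{t-\Gamma_{ii}/T_{ii}} .$$
We average over $i$ and apply the Cauchy–Schwarz inequality. Since $\operatorname{avg}_i\operatorname{tr}(B\Gamma_i)=\operatorname{tr}(B\Gamma)\le\operatorname{tr}(BT^2)=t$, we obtain
$$\big(\operatorname{avg}_i\tau(\Gamma_i)\big)^2\le t^2-\frac1k\Big(\sum_iT_{ii}\Big)\Big(\sum_i\frac{\Gamma_{ii}}{T_{ii}}\Big)\le t^2-\frac{\nu(\Gamma)^2}{k}.$$
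The last step is again Cauchy–Schwarz. As $\varepsilon\to0$, we have $t\to\tau(\Gamma)$. $\blacksquare$

**Lemma 2 (Effective-Rank Bound).** *For any distribution of $V$ with finite second moments,*
$$\big(\mathbb E\,\tau(\Sigma)\big)^2\ge\big(\mathbb E\,\tau(V^\top V)\big)^2+\frac{K-D}{D}\big(\mathbb E\,\nu(V^\top V)\big)^2.\tag{3}$$
*Under Assumption 3, the right-hand side is at least $\gamma KL$.*

*Proof:* Let $|S|=k>D$ and $i\in S$. A fraction $D/k$ of the sets $w\subseteq S$ contain $i$, and $(M_w)_{ii}=0$ for the others. By Cauchy–Schwarz,
$$\operatorname{avg}_{w\subseteq S}\sqrt{(M_w)_{ii}}\le\sqrt{D/k}\,\sqrt{(M_S)_{ii}} .$$
Summing over $i\in S$ gives $\nu(M_S)/\sqrt k\ge\operatorname{avg}_{w\subseteq S}\nu(M_w)/\sqrt D$. By (1), Proposition 1 applies to the matrices $M_{S\setminus\{i\}}$ restricted to $S\times S$. Therefore,
$$\tau(M_S)\ge\Big[\big(\operatorname{avg}_{i\in S}\tau(M_{S\setminus\{i\}})\big)^2+\frac1D\big(\operatorname{avg}_{w\subseteq S}\nu(M_w)\big)^2\Big]^{1/2}.\tag{4}$$

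Let $t_k=\mathbb E\operatorname{avg}_{|S|=k}\tau(M_S)$ and $b=\mathbb E\operatorname{avg}_w\nu(M_w)$. The right-hand side of (4) is a Euclidean norm in $\mathbb R^2$, which is convex. Averaging (4) over $S$ and $Q$ thus gives $t_k^2\ge t_{k-1}^2+b^2/D$. Summing over $k=D+1,\dots,K$,
$$\big(\mathbb E\,\tau(\Sigma)\big)^2=t_K^2\ge t_D^2+\frac{K-D}{D}\,b^2 .$$
Since $W$ is uniform given $Q$, we have $t_D=\mathbb E\,\tau(M_W)$ and $b=\mathbb E\,\nu(M_W)$. By concavity, $t_D\ge\mathbb E\,\tau(V^\top V)$ and $b\ge\mathbb E\,\nu(V^\top V)$. This proves (3).

Under Assumption 3, $V^\top V$ is a projection of rank $L$, so $\tau(V^\top V)=L$. Each column $v$ of $V$ is distributed as the first $L$ coordinates of a uniform unit vector in $\mathbb R^D$. Hence $\mathbb E\|v\|^2=L/D$ and $\mathbb E\|v\|^4=\frac{L(L+2)}{D(D+2)}\le\frac{L(L+2)}{D^2}$. By Hölder's inequality,
$$(\mathbb E\|v\|)^2\ge\frac{(\mathbb E\|v\|^2)^3}{\mathbb E\|v\|^4}\ge\frac LD\cdot\frac{L}{L+2}.\tag{5}$$
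Since $\mathbb E\,\nu(V^\top V)=D\,\mathbb E\|v\|$, the right-hand side of (3) is at least $L^2+(K-D)\frac{L^2}{L+2}=\gamma KL$. $\blacksquare$

The next lemma converts this into a bound on the distortion. For $0<\alpha\le\gamma$, let
$$u(\alpha)\triangleq\frac{\sqrt{\alpha\gamma}}{\sqrt{\alpha\gamma}+\sqrt{(1-\alpha)(1-\gamma)}} .$$
Note that $u(\gamma)=\gamma$, and that $\alpha<u(\alpha)<1$ for $\alpha<\gamma$.

**Lemma 3.** *Let $0<\alpha<\gamma$, $0\le\eta<1$, and $s>0$. Suppose that*
$$\text{(i)}\ \ \alpha+(1-\alpha)\frac{\eta+s}{1+s}=u(\alpha),\qquad\text{(ii)}\ \ \mathbb E\frac1{\xi+s}\le\frac{\alpha}{\eta+s}+\frac{1-\alpha}{1+s}.$$
*Then $\delta\ge1-(1-\eta)F(\alpha,\gamma)$.*

*Proof:* Apply (2) with $M=\Sigma$ and $B=C+sI$, and then apply Cauchy–Schwarz to the expectation over $Q$. With Lemmas 1 and 2, this gives
$$\gamma KL\le\mathbb E\operatorname{tr}\big((C+sI)\Sigma\big)\cdot\mathbb E\operatorname{tr}\big((C+sI)^{-1}\big)\le L(\delta+s)\cdot K\,\mathbb E\frac1{\xi+s}.$$

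Write $t=(\eta+s)/(1+s)$ and $u=u(\alpha)$. By (i), the right-hand side of (ii) equals $u/(\eta+s)$. Hence $\delta+s\ge\gamma(\eta+s)/u$. Since $1+s=(1-\eta)/(1-t)$,
$$1-\delta\le(1+s)\Big(1-\frac{\gamma t}{u}\Big)=(1-\eta)\,\frac{u-\gamma t}{u(1-t)} .$$
By (i), we have $u-\gamma t=(1-\gamma)u+\alpha\gamma(1-t)$ and $1-u=(1-\alpha)(1-t)$. Thus
$$\frac{u-\gamma t}{u(1-t)}=\frac{\alpha\gamma}{u}+\frac{(1-\alpha)(1-\gamma)}{1-u}=F(\alpha,\gamma),$$
where the last equality follows from the definition of $u(\alpha)$. $\blacksquare$

## V. Proof of Theorem 1

### A. Converse Proof

**Lemma 4.** *In the linear model, every lossy JPLT protocol of cost at most $\alpha\in(0,1)$ has distortion at least $1-F(\alpha,\gamma)$.*

*Proof:* The claim is trivial for $\alpha\ge\gamma$, so let $\alpha<\gamma$. Since $X$ is standard Gaussian, $\bar X$ is obtained by projecting each column of $X$ onto the row space of $G$. Hence $C$ is the orthogonal projection onto $\ker G$. It follows that $\xi\in\{0,1\}$ and $\Pr(\xi=0)=\mathbb E[\operatorname{rank}G]/K\le\alpha$.

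Condition (ii) of Lemma 3 therefore holds with $\eta=0$ for every $s>0$. As $s$ ranges over $(0,\infty)$, the left-hand side of (i) ranges over $(\alpha,1)$. So (i) holds for some $s$, and Lemma 3 gives the result. $\blacksquare$

### B. Achievability Scheme

The Rotated Subspace protocol has a parameter $m\in[K]$ and consists of three steps. An example is given in the Appendix.

**Step 1:** The user draws a uniformly random $m\times K$ matrix $\hat G$ with orthonormal rows, independently of $(W,V)$. Let $\hat G_W$ be its submatrix on the columns in $W$. By a fixed rule, the user computes a decomposition
$$\hat G_W^\top\hat G_W=P^\top\operatorname{diag}(\lambda_1,\dots,\lambda_D)\,P,$$
where $P$ is orthogonal and $1\ge\lambda_1\ge\dots\ge\lambda_D\ge0$.

Next, the user extends $V$ to a $D\times D$ orthogonal matrix $\tilde V$ by appending a uniformly random orthonormal basis of the orthogonal complement of its row space. The query is the matrix $G$ obtained from $\hat G$ by replacing $\hat G_W$ with
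$$G_W\triangleq\hat G_WP^\top\tilde V .$$

**Step 2:** The server returns $Y=GX$.

**Step 3:** The user outputs $\hat Z=UG^\top Y$.

Define $\bar\lambda_m\triangleq\frac1L\,\mathbb E[\lambda_1+\dots+\lambda_L]$.

**Lemma 5.** *The Rotated Subspace protocol satisfies the joint privacy condition, has cost $m/K$, and has distortion $1-\bar\lambda_m$. If $m=K-D+L$, then $\bar\lambda_m=1$.*

*Proof:* By Assumption 3, $\tilde V$ is Haar distributed on the orthogonal group and independent of $(\hat G,W)$. Since $P$ is a function of $(\hat G,W)$, the matrix $O=P^\top\tilde V$ is also Haar distributed and independent of $(\hat G,W)$.

Now condition on $(W,O)$. The matrix $\hat G$ is still uniform, and $G$ equals $\hat G$ times a fixed $K\times K$ orthogonal matrix. So $G$ is uniform over the $m\times K$ matrices with orthonormal rows, whatever the value of $W$. This proves joint privacy.

By construction, $G_W^\top G_W=\tilde V^\top\operatorname{diag}(\lambda_1,\dots,\lambda_D)\tilde V$. Since $V\tilde V^\top=[I_L,\,0]$,
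$$UG^\top GU^\top=\operatorname{diag}(\lambda_1,\dots,\lambda_L).\tag{6}$$
The error is $U(I-G^\top G)X$, and $I-G^\top G$ is a projection. The distortion is therefore $\frac1L\mathbb E\operatorname{tr}\big(U(I-G^\top G)U^\top\big)=1-\bar\lambda_m$.

If $m=K-D+L$, the row space of $\hat G$ meets the space of vectors supported on $W$ in dimension at least $m+D-K=L$. Hence $\lambda_1=\dots=\lambda_L=1$. $\blacksquare$

The $\lambda_j$ are the squared cosines of the principal angles between a uniformly random $m$-dimensional subspace and a fixed $D$-dimensional subspace of $\mathbb R^K$, padded with zeros if $m<D$. Their limiting distribution is classical. We state it in the parametrization of [10], normalized to $D$ eigenvalues.

**Proposition 2 (Wachter [9]).** *Let $m/K\to\alpha>0$ and $D/K\to\beta>0$, with $\alpha+\beta<1$. Let $r_\pm=(\sqrt{\alpha(1-\beta)}\pm\sqrt{\beta(1-\alpha)})^2$. The empirical distribution of $\lambda_1,\dots,\lambda_D$ converges weakly, in probability, to the distribution that has density*
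$$\frac{\sqrt{(r_+-x)(x-r_-)}}{2\pi\beta\,x(1-x)}$$
*on $(r_-,r_+)$ and its remaining mass at $0$.*

Let $\alpha<1-\beta$ and $m=\lfloor\alpha K\rfloor$, and note that $r_+=F(\alpha,1-\beta)$. For any fixed $x<r_+$, Proposition 2 shows that a constant positive fraction of the $\lambda_j$ exceed $x$, with probability tending to $1$. In the dimension-reduction regime $L/D\to0$, so $\Pr(\lambda_L>x)\to1$. Hence
$$\liminf\ \bar\lambda_{\lfloor\alpha K\rfloor}\ge F(\alpha,1-\beta)\qquad\text{for }0<\alpha<1-\beta.\tag{7}$$

By Lemma 5, $\limsup\delta_{\rm lin}(\alpha)\le1-F(\alpha,1-\beta)$ for these $\alpha$. The same bound holds for $\alpha\ge1-\beta$, because $\delta_{\rm lin}$ is non-increasing and $F(\alpha',1-\beta)\to1$ as $\alpha'\uparrow1-\beta$. Together with Lemma 4 and $\gamma\to1-\beta$, this proves Theorem 1.

## VI. Proof of Theorem 2

### A. Converse Proof

**Lemma 6.** *In the digital model, a protocol of cost at most $R$ satisfies $\mathbb E\ln(1/\xi)\le2R\ln2$. In particular, $C$ is positive definite almost surely.*

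*Proof:* Condition on a value of $Q$, and measure entropies in nats. Let $C_n$ be the second-moment matrix of the $n$th column of $X-\bar X$, so that $C=\operatorname{avg}_nC_n$. Subadditivity of differential entropy, the Gaussian maximum-entropy bound, and the concavity of $\ln\det$ give
$$h(X\mid A)\le h(X-\bar X)\le\sum_{n=1}^N\tfrac12\ln\det(2\pi eC_n)\le\tfrac N2\ln\det(2\pi eC).$$
Since $h(X)=\frac{KN}2\ln(2\pi e)$, we get $H(A)\ge I(X;A)\ge-\frac N2\ln\det C$ for this value of $Q$. Averaging over $Q$,
$$KNR\ln2\ge H(A\mid Q)\ge\tfrac{KN}2\,\mathbb E\ln(1/\xi).\qquad\blacksquare$$

**Lemma 7.** *In the digital model, every lossy JPLT protocol of cost at most $R$ has distortion at least $1-\Phi(R,\gamma)$.*

*Proof:* For $\alpha\in(0,\gamma]$, define
$$\eta=2^{-2R/\alpha},\qquad t=\frac{\eta\ln(1/\eta)}{1-\eta},\qquad s=\frac{t-\eta}{1-t}.$$
Since $1-\eta<\ln(1/\eta)<1/\eta-1$, we have $\eta<t<1$. Thus $s>0$ and $(\eta+s)/(1+s)=t$. We show that condition (ii) of Lemma 3 holds for every $\alpha$, and that condition (i) holds for some $\alpha<\gamma$.

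*Condition (ii).* Let $\theta=\eta/(\eta+s)^2$, and for $x\in(0,1]$ let
$$g(x)=\theta\ln\frac1x+\frac1{1+s}-\frac1{x+s}.$$
Then $g(1)=0$ and $g'(\eta)=0$. Moreover,
$$g(\eta)=\frac{1-\eta}{(\eta+s)^2}\Big(t-\frac{\eta+s}{1+s}\Big)=0 .$$
The derivative $g'(x)$ has the sign of the concave quadratic $x-\theta(x+s)^2$. One root of this quadratic is $\eta$. By Rolle's theorem, the other is some $\eta'\in(\eta,1)$. So $g$ decreases on $(0,\eta]$, increases on $[\eta,\eta']$, and decreases on $[\eta',1]$. Hence $g\ge0$ on $(0,1]$.

Lemma 6 states that $\mathbb E\ln(1/\xi)\le\alpha\ln(1/\eta)$. Using $g(\xi)\ge0$ and then $g(\eta)=0$,
$$\mathbb E\frac1{\xi+s}\le\frac1{1+s}+\alpha\theta\ln\frac1\eta=\frac\alpha{\eta+s}+\frac{1-\alpha}{1+s}.$$

*Condition (i).* The difference $\alpha+(1-\alpha)t-u(\alpha)$ is continuous in $\alpha\in(0,\gamma]$. At $\alpha=\gamma$ it equals $(1-\gamma)t>0$. As $\alpha\to0$, we have $t=o(\alpha)$ and $u(\alpha)\sim\sqrt{\alpha\gamma/(1-\gamma)}$, so the difference is eventually negative. It therefore vanishes at some $\alpha\in(0,\gamma)$.

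For this $\alpha$, Lemma 3 gives $\delta\ge1-(1-2^{-2R/\alpha})F(\alpha,\gamma)\ge1-\Phi(R,\gamma)$. $\blacksquare$

### B. Achievability Scheme

Fix $m\in[K]$ and $\varepsilon>0$, and let $r=RK/m$. Let $y$ be a standard Gaussian vector in $\mathbb R^N$. By the Gaussian rate-distortion theorem [15, Ch. 10], for large $N$ there is a quantizer $\phi$ with at most $2^{Nr}$ values such that $\hat y=\mathbb E[y\mid\phi(y)]$ satisfies
$$\eta\triangleq\tfrac1N\,\mathbb E\|y-\hat y\|^2\le2^{-2r}+\varepsilon .$$

**Step 1:** The user sends the matrix $G$ of the Rotated Subspace protocol.

**Step 2:** The server applies $\phi$ to each row of $Y=GX$ and returns the $m$ values.

**Step 3:** The user forms the matrix $\hat Y$ of reconstructed rows and outputs $\hat Z=UG^\top\hat Y$.

**Lemma 8.** *For every $m\in[K]$, we have $\delta_{\rm dig}(R)\le1-(1-2^{-2RK/m})\bar\lambda_m$.*

*Proof:* Joint privacy follows from Lemma 5, and $H(A)\le mNr=KNR$. Condition on $(W,V,\Omega)$, and write
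$$Z-\hat Z=U(I-G^\top G)X+UG^\top(Y-\hat Y).$$
The first term has mean zero and is independent of $Y$, so the two terms are uncorrelated. The rows of $Y$ are independent standard Gaussian vectors. Hence the rows of $Y-\hat Y$ are independent with mean zero, and $\mathbb E[(Y-\hat Y)(Y-\hat Y)^\top]=N\eta I$. By (6), the distortion is $1-\bar\lambda_m+\eta\bar\lambda_m$. Letting $\varepsilon\to0$ gives the claim. $\blacksquare$

Take $m=\lfloor\alpha K\rfloor$ with $0<\alpha<1-\beta$. By Lemma 8 and (7),
$$\limsup\delta_{\rm dig}(R)\le1-(1-2^{-2R/\alpha})F(\alpha,1-\beta).$$
The product on the right is continuous in $\alpha$ and decreasing for $\alpha\ge1-\beta$. Its supremum over $0<\alpha<1-\beta$ is therefore $\Phi(R,1-\beta)$. Together with Lemma 7 and $\gamma\to1-\beta$, this proves Theorem 2.

**Remark 3.** Lemmas 4 and 7 use Assumption 3 only through $\mathbb E\|V\|^2=L$ and $(\mathbb E\,\tau(\Sigma))^2\ge\gamma KL$. They therefore extend to other coefficient distributions by means of (3).

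(a) Suppose $L<D$ and $V$ has orthonormal rows and columns of equal norm, for example $L$ rows of a normalized Hadamard matrix. The right-hand side of (3) is then exactly $L(K-D+L)$, so both converses hold with $\gamma=(K-D+L)/K$. At zero distortion, Lemma 4 becomes the real-valued counterpart of the converse in [1].

(b) The limits in Theorems 1 and 2 also hold when $V$ has independent $\mathcal N(0,1/D)$ entries. Inequality (5) remains valid, so both converses hold with $\gamma=\frac{L}{L+2}\cdot\frac{K-D}K$. For achievability, write $V=BV_0$ with $B=(VV^\top)^{1/2}$. Then $V_0$ satisfies Assumption 3 and is independent of $B$, and $\mathbb E[B^2]=I$. Running the protocol for $V_0$ and multiplying the output by $B$ leaves the distortion unchanged.

## VII. Proof of Theorem 3

The upper bound follows from Lemmas 5 and 8 with $m=K-D+L$. For the lower bound, we repeat the deletion argument with a log-determinant in place of $\tau$.

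Fix a digital protocol with cost at most $R$ and distortion at most $\delta$, where $\delta>0$. Let $\varepsilon=L\delta/K$ and $f(M)=\ln\det(I+M/\varepsilon)$. For $n\times n$ positive definite matrices $M$ and $B$, applying $\ln x\le x-1$ to the eigenvalues of $B^{1/2}MB^{1/2}$ gives
$$\ln\det M\le\operatorname{tr}(BM)-n-\ln\det B.\tag{8}$$

**Lemma 9.** *In the setting of Proposition 1,*
$$f(\Gamma)\ge\operatorname{avg}_if(\Gamma_i)+\operatorname{avg}_i\ln(1+\Gamma_{ii}/\varepsilon)-1 .$$

*Proof:* Let $T=I+\Gamma/\varepsilon$ and $B=T^{-1}$. By Cramer's rule, $\det B_{(i)}=T_{ii}/\det T$. Applying (8) to $(I+\Gamma_i/\varepsilon)_{(i)}$ and $B_{(i)}$ gives
$$f(\Gamma_i)\le\operatorname{tr}\big(B(I+\Gamma_i/\varepsilon)\big)-B_{ii}-(k-1)+f(\Gamma)-\ln T_{ii}.$$
The first term on the right averages to $\operatorname{tr}(BT)=k$, and $B_{ii}>0$. $\blacksquare$

Let $v$ be a column of $V$. Then $\|v\|^2$ is distributed as $\sum_{j\le L}z_j^2/\sum_{j\le D}z_j^2$, where the $z_j$ are independent standard Gaussian variables. By the concavity of the logarithm,
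$$\mathbb E\ln\|v\|^2\ge\ln(L/D)+\mathbb E\ln z_1^2\ge\ln(L/D)-1.28 .$$

For $|S|=k>D$ and $i\in S$, the entry $(M_S)_{ii}$ equals $D/k$ times the average of $(M_w)_{ii}$ over the sets $w\subseteq S$ that contain $i$. When $S$, $i$, and $w$ are chosen uniformly in this order, $(w,i)$ is uniform over the pairs with $i\in w$. Joint privacy and Jensen's inequality then give
$$\mathbb E\operatorname{avg}_{|S|=k}\operatorname{avg}_{i\in S}\ln\frac{(M_S)_{ii}}\varepsilon\ge\ln\frac D{k\varepsilon}+\mathbb E\ln\|v\|^2\ge\ln\frac1\delta-1.28 .$$

Let $f_k=\mathbb E\operatorname{avg}_{|S|=k}f(M_S)$. By (1) and Lemma 9, $f_k\ge f_{k-1}+\ln(1/\delta)-2.28$ for $k>D$. By the concavity of $f$, we also have $f_D\ge\mathbb Ef(U^\top U)=L\ln(1+1/\varepsilon)\ge L\ln(1/\delta)$. Hence
$$\mathbb Ef(\Sigma)=f_K\ge(K-D+L)\ln(1/\delta)-2.28K.\tag{9}$$

On the other hand, apply (8) with $M=I+\Sigma/\varepsilon$ and $B=C$. Since $\operatorname{tr}C\le K$, Lemmas 1 and 6 give
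$$\mathbb Ef(\Sigma)\le\frac{\mathbb E\operatorname{tr}(C\Sigma)}\varepsilon-\mathbb E\ln\det C\le K+2KR\ln2.\tag{10}$$
Combining (9) and (10), we obtain $\frac c2\log_2\frac1\delta\le R+\frac{3.28}{2\ln2}\le R+2.4$. This proves Theorem 3.

## VIII. Conclusion and Future Work

We studied single-server JPLT for Gaussian data with perfect privacy and a mean squared error. In the dimension-reduction regime, we determined the optimal tradeoff between download and distortion, both for linear answers and for arbitrary digital answers. For all parameters, the capacity found in [1] reappears as the high-resolution limit. The following problems remain open.

1. The exact tradeoff is unknown for fixed $L$, including the case $L=1$ of private linear computation, and for $L$ proportional to $K$.
2. Inequality (3) applies to coefficient matrices with independent random signs, but our protocol needs rotational invariance. We do not know whether the converse is attainable for such matrices.
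3. Allowing leakage about the support, as in [6], leads to a tradeoff among download, distortion, and privacy that we have not characterized.

## Appendix: An Example of the Rotated Subspace Protocol

Let $K=4$, $D=2$, and $L=1$, so that the exact protocol downloads three linear combinations. We take $m=2$. Let the demand be $Z=\frac35X_1+\frac45X_2$, and suppose that the user draws
$$\hat G=\frac15\begin{bmatrix}4&0&3&0\\0&3&0&4\end{bmatrix},\qquad\tilde V=\frac15\begin{bmatrix}3&4\\-4&3\end{bmatrix}.$$
Then $\lambda_1=16/25$, $\lambda_2=9/25$, and $P=I$. The query is
$$G=\frac1{25}\begin{bmatrix}12&16&15&0\\-12&9&0&20\end{bmatrix}.$$
The first row of the answer is $Y_1=\frac45Z+\frac35X_3$. Since $UG^\top=[\frac45,\,0]$, the user outputs $\hat Z=\frac45Y_1$. The error is $\frac9{25}Z-\frac{12}{25}X_3$, whose variance per entry is $9/25=1-\lambda_1$.
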